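\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\suc}{succ}
\DeclareMathOperator{\proj}{proj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Proof for Integral Linearizations]{A Short Proof of the Integrality Characterization for Linearizations of Binary Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hojny, Pfetsch and Walter proved that a simple linearization of a binary polynomial has an integral projected relaxation exactly if the part of its digraph below the target monomials is a forest, and that forests give totally dual integral systems.
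We give a short proof of the full theorem.
Sufficiency follows from one exchange step on an optimal dual solution, and necessity from one half-integral construction that applies to every cycle.
We also deduce their criterion for the existence of an integral simple linearization, with a small correction.
\end{abstract}

\maketitle

\noindent
\textbf{Keywords:} binary polynomial optimization, linearization, total dual integrality

\section{Introduction}

Let $\cT$ be a family of subsets of $[n] \coloneqq \{1,\dots,n\}$, each with at least two elements, and consider the problem
\begin{equation}\label{eq:problem}
  \min \Big\{ \sum_{i \in [n]} a_i x_i + \sum_{t \in \cT} a_t \prod_{i \in t} x_i \;:\; x \in \{0,1\}^n \Big\}.
\end{equation}
It becomes an integer linear program once every \emph{target monomial} $t \in \cT$ has its own variable, tied to its factors by linear inequalities.
In the \emph{standard linearization} these factors are the $x_i$.
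They may also be smaller monomials: the targets $x_1x_2x_3$ and $x_2x_3x_4$, say, can share the factor $x_2x_3$.
Hojny, Pfetsch and Walter~\cite{HPW} determined the choices of factors for which the linear relaxation solves~\eqref{eq:problem} for all coefficients.
The purpose of this note is a simpler proof of their theorem.

\subsection{Literature Review}

For quadratic polynomials, Padberg~\cite{Padberg} showed that the standard linearization is integral exactly if $\cT$ is the edge set of a forest.
For arbitrary degree the condition is Berge-acyclicity.
This is due to Del Pia and Khajavirad~\cite{DK18} and to Buchheim, Crama and Rodr\'iguez-Heck~\cite{BCR}, who relate it to balanced matrices.
Del Pia and Khajavirad~\cite{DK18,DK21} also describe the convex hull for larger classes of hypergraphs by decomposition and induction; see~\cite{DK25} for a survey.
A note in~\cite{HPW} acknowledges that results of that paper had in essence been obtained in~\cite{DK21}.
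Later, Khajavirad~\cite{Kha} and Schutte and Walter~\cite{SW} compared linearizations with additional monomials to flower relaxations.
Del Pia and Xu~\cite{DX} study faces of the standard relaxation through connected sets of variables that tight inequalities tie together, a mechanism that also appears below.

The only proof we know of the characterization in its full form is the original one~\cite[Section~3]{HPW}.
For sufficiency, it solves the primal and dual programs of a single product in four cases, proves a gluing theorem for totally dual integral (TDI) systems, and combines these by induction.
Superfluous monomials are removed by Fourier--Motzkin elimination.
For necessity, it selects a cycle with the fewest sources.
One fractional point, defined by counting paths, handles cycles with one source.
A second one handles the other cycles, after three further properties have been established by rerouting.

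\subsection{Contribution and Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} proves the theorem, including its TDI statement.
For sufficiency, we observe that an optimal dual solution never needs both kinds of inequalities of the same product.
The rows that it does use then inherit the forest structure and form a totally unimodular matrix.
This replaces the four cases, the gluing theorem and the induction.
For necessity, we take an arbitrary cycle and look at the target that completes it.
This gives one fractional point for all cycles and needs no rerouting.

Passing to a dual solution with totally unimodular support is the classical method of Edmonds and Giles~\cite{EG}, see also~\cite[Theorem~5.35]{Sch}.
Total unimodularity of matrices with a forest pattern is well known, cf.~\cite{Yan}.
The last step of our necessity proof, which propagates equal values along tight inequalities, is adapted from~\cite[Lemma~17]{HPW}.
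Besides linear programming duality, we use only two textbook facts~\cite[Chapter~5]{Sch}:
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $B$ is totally unimodular and $w$ is integral, then a linear program over $\{\lambda \geq 0 : B^\top \lambda = w\}$ with a finite optimum has an integral optimal solution.
\item\label{F2} If $Ay \leq b$ is TDI and $b$ is integral, then $\{y : Ay \leq b\}$ is integral.
\end{enumerate}
Here, $Ay \leq b$ is \emph{TDI} if $\min\{b^\top \lambda : A^\top \lambda = w,\ \lambda \geq 0\}$ has an integral optimal solution for every integral $w$ for which the minimum is finite.

Section~\ref{sec:existence} is a supplement that derives the second result of~\cite{HPW}, on the existence of integral linearizations.

\section{Linearizations and Closed Sets}\label{sec:prelim}

A \emph{monomial} is a nonempty subset of $[n]$, and $\cS \coloneqq \{\{i\} : i \in [n]\}$ is the set of \emph{singletons}.
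A \emph{simple linearization} $\cL$ is given by a set $\cM \supseteq \cS$ of monomials and, for each \emph{proper} monomial $m \in \cM^p \coloneqq \cM \setminus \cS$, a set $\cC_m \subseteq \cM$ of proper subsets of $m$ whose union is $m$.
These are the \emph{children} of $m$.
The \emph{relaxation} $P(\cL) \subseteq \R^{\cM}$ is defined by
\begin{subequations}\label{eq:system}
\begin{alignat}{2}
  0 \leq y_m &\leq 1 &\qquad& \text{for } m \in \cM, \label{eq:bound}\\
  y_m - y_c &\leq 0 && \text{for } m \in \cM^p,\ c \in \cC_m, \label{eq:pair}\\
  \sum_{c \in \cC_m} y_c - y_m &\leq |\cC_m| - 1 && \text{for } m \in \cM^p. \label{eq:sum}
\end{alignat}
\end{subequations}

The digraph $D$ of $\cL$ has node set $\cM$ and an arc from every proper monomial to each of its children.
It has no directed cycle.
We write $G$ for the underlying undirected graph and $G[W]$ for the subgraph induced by $W \subseteq \cM$.
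The set $\suc(W)$ consists of $W$ and all nodes reachable from $W$ in $D$.
The singletons in $\suc(m)$ are precisely the sets $\{i\}$ with $i \in m$.
By~\eqref{eq:pair}, every $y \in P(\cL)$ satisfies
\begin{equation}\label{eq:monotone}
  y_m \leq y_{m'} \qquad \text{whenever } m' \in \suc(m).
\end{equation}

Call $F \subseteq \cM$ \emph{closed} if $\cS \subseteq F$ and no arc leaves $F$.
Keeping only the monomials in a closed set $F$ gives a simple linearization $\cL_F$ with graph $G[F]$.

\begin{lemma}\label{lem:extend}
Let $F$ be closed.
Every $y \in P(\cL_F)$ is extended to a point of $P(\cL)$ by setting, in order of increasing cardinality,
\begin{equation}\label{eq:extend}
  y_m \coloneqq \max\Big\{0,\ 1 - \sum_{c \in \cC_m} (1 - y_c)\Big\} \qquad \text{for } m \in \cM \setminus F.
\end{equation}
In particular, $P(\cL_F)$ is the projection of $P(\cL)$ onto the coordinates in $F$.
\end{lemma}

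\begin{proof}
The definition ensures $y_m \geq 0$ and~\eqref{eq:sum}.
Since the children have values in $[0,1]$, both terms of the maximum are at most $y_c \leq 1$ for every $c \in \cC_m$.
\end{proof}

\section{The Integrality Characterization}\label{sec:main}

The following is~\cite[Theorem~9]{HPW}.

\begin{theorem}\label{thm:main}
Let $\cL$ be a simple linearization and $\cT \subseteq \cM^p$.
The projection $Q \coloneqq \proj_{\cS \cup \cT}(P(\cL))$ is integral if and only if $G[\suc(\cT)]$ is a forest.
If $Q$ is integral and $\cM^p \subseteq \suc(\cT)$, then system~\eqref{eq:system} is TDI.
\end{theorem}

\subsection{Sufficiency}

\begin{lemma}\label{lem:tdi}
If $G$ is a forest, then system~\eqref{eq:system} is TDI.
\end{lemma}

\begin{proof}
Write~\eqref{eq:system} as $Ay \leq b$ and fix an integral objective $w$.
Among the optimal dual solutions, choose $\lambda$ such that the multipliers of the rows~\eqref{eq:sum} have minimum sum.
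For $m \in \cM^p$ and $c \in \cC_m$, adding~\eqref{eq:pair} and~\eqref{eq:sum} gives
\[
  \sum_{d \in \cC_m \setminus \{c\}} y_d \leq |\cC_m| - 1,
\]
which is also the sum of the bounds $y_d \leq 1$ for $d \in \cC_m \setminus \{c\}$.
If both rows had positive multipliers, we could lower these two by some $\varepsilon > 0$ and raise those of the bounds by $\varepsilon$.
This preserves $A^\top\lambda$ and $b^\top\lambda$ and contradicts the choice of $\lambda$.
Hence, for each $m$, the solution $\lambda$ uses at most one of the two types~\eqref{eq:pair} and~\eqref{eq:sum}.

Let $B$ consist of the rows~\eqref{eq:pair} and~\eqref{eq:sum} with positive multipliers.
Assign to a row~\eqref{eq:pair} the edge $\{m,c\}$, and to a row~\eqref{eq:sum} the star that joins $m$ to its children.
Every row of $B$ thus receives a subtree of $G$ whose node set is its support, and by the above these subtrees are edge-disjoint.
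Therefore the bipartite graph that joins each row of $B$ to the columns in its support is a forest.
Indeed, routing a cycle of this graph through the subtrees of its rows would give a nonempty closed walk in $G$ without repeated edges.

A forest has at most one perfect matching, so the Leibniz expansion of any minor of $B$ has at most one nonzero term.
As all entries are $0$ or $\pm 1$, the matrix $B$ is totally unimodular, and it remains so when we append the signed unit rows~\eqref{eq:bound}.
These rows contain the support of $\lambda$, so restricting the dual program to them does not change its value.
By~\ref{F1}, it has an integral optimal solution.
\end{proof}

\begin{proof}[Sufficiency proof for Theorem~\ref{thm:main}]
Let $G[\suc(\cT)]$ be a forest.
The set $F \coloneqq \cS \cup \suc(\cT)$ is closed, and $G[F]$ is still a forest because the added singletons are isolated in it.
By Lemma~\ref{lem:tdi} and~\ref{F2}, $P(\cL_F)$ is integral.
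By Lemma~\ref{lem:extend}, $Q$ is a coordinate projection of $P(\cL_F)$, so it is integral too.
If $\cM^p \subseteq \suc(\cT)$, then $\cL_F = \cL$ and~\eqref{eq:system} is TDI.
Together with necessity, this also proves the last sentence of the theorem.
\end{proof}

\subsection{Necessity}

\begin{proof}[Necessity proof for Theorem~\ref{thm:main}]
Let $Z$ be any cycle in $G[\suc(\cT)]$.
Choose an inclusion-wise maximal $\cT' \subseteq \cT$ for which the closed set
\[
  F \coloneqq \cS \cup \suc(\cT')
\]
does not contain $V(Z)$.
The empty set has this property and $\cT$ does not, so there is some $t \in \cT \setminus \cT'$.
Maximality gives $V(Z) \setminus F \subseteq \suc(t)$.

\smallskip
\emph{Two paths.}
In $D$, shrink each component of $G[F]$ to one node, deleting the arcs inside $F$ and keeping parallel arcs.
Since $F$ is closed, the result has no directed cycle and its sinks are the shrunk nodes.
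Ignoring directions, the remaining arcs of $Z$ form a nonempty closed walk without repeated arcs.
The node of this walk that comes last in a topological order is the head of two of these arcs.
Their tails lie in $V(Z) \setminus F$, so we can prolong both arcs backwards to $t$ and forwards to a common sink.
Thus $G[F]$ has a component, with node set $K$ say, such that $D$ contains two distinct paths from $t$ to $K$, each meeting $F$ only in its last node.

\smallskip
\emph{The fractional point.}
Set $y \coloneqq \frac12$ on $K$ and $y \coloneqq 1$ on $F \setminus K$.
Each proper monomial in $F$ has the same value as its children, so $y \in P(\cL_F)$.
Extend $y$ by Lemma~\ref{lem:extend}.
The two paths separate at a node $u \notin F$ into two different children, both of value at most $\frac12$ by~\eqref{eq:monotone}.
Hence $y_u = 0$ by~\eqref{eq:extend}, and $y_t = 0$ by~\eqref{eq:monotone}.

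\smallskip
\emph{The contradiction.}
Suppose that $Q$ is integral.
Then the projection of $y$ is a convex combination, with positive coefficients, of binary points of $Q$.
Fix a singleton $s \in K$.
Since $y_s = \frac12$, one of these points has $s$-coordinate $1$; let $z \in P(\cL)$ project to it.
Every inequality that is valid for $Q$ and tight at $y$ is tight at $z$.
Applied to the bounds and to~\eqref{eq:monotone}, this gives
\[
  z_t = 0, \qquad z = 1 \text{ on } \cS \setminus K, \qquad z_{t'} = z_{\{i\}} \text{ for all } i \in t' \in \cT'.
\]
For $t' \in \cT'$, every node of $\suc(t')$ lies on a path from $t'$ to a singleton, so $z$ is constant on $\suc(t')$ by~\eqref{eq:monotone}.
Every edge of $G[F]$ lies within such a set.
Thus $z$ is constant on $K$, with value $z_s = 1$, and so $z = 1$ on all of $\cS$.
Now~\eqref{eq:sum} and induction on $|m|$ give $z_m = 1$ for all $m \in \cM$, contradicting $z_t = 0$.
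\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{example}
Linearize the targets $x_1x_2x_3$ and $x_2x_3x_4$ as $x_1 \cdot (x_2x_3)$ and $x_2 \cdot (x_3x_4)$.
Writing sets as strings, $G$ contains the cycle $2, 23, 3, 34, 234$.
For $\cT' = \{123\}$ and $t = 234$ we get $K = \{1,2,3,23,123\}$, with the paths $234 \to 2$ and $234 \to 34 \to 3$.
The point above has value $\frac12$ on $K \cup \{34\}$, as well as $y_4 = 1$ and $y_{234} = 0$.
It violates the inequality $y_{123} + y_4 - y_{234} \leq 1$, which all binary solutions satisfy.
\end{example}

\begin{remark}
Further rational bounds on the variables only add signed unit rows, which do not affect the proof of Lemma~\ref{lem:tdi}.
Hence system~\eqref{eq:system} is even box-TDI if $G$ is a forest.
\end{remark}

\section{Polynomials with an Integral Linearization}\label{sec:existence}

Let $\cT$ be a family of monomials of cardinality at least two.
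Two sets are \emph{nested} if one contains the other.
Consider the following configurations.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} Targets $t_1,t_2,t_3$ with a common element such that $t_1 \cap t_3$ and $t_2 \cap t_3$ are not nested.
\item\label{B} Targets $t_1,\dots,t_k$ with $k \geq 3$ and $t_1 \cap \dots \cap t_k = \varnothing$ such that, for $h \neq j$, the sets $t_h$ and $t_j$ meet exactly if $h - j \equiv \pm 1 \pmod k$.
\end{enumerate}
In~\ref{B}, no three cyclically consecutive targets share an element, and hence the targets are distinct.
The requirement $t_1 \cap \dots \cap t_k = \varnothing$ matters only for $k = 3$.
It is missing in~\cite[Theorem~18]{HPW}, but it is needed: the targets $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ meet pairwise, while the graph of their standard linearization is a tree.

Let $\cM^\star$ consist of $\cS$ and the nonempty sets $t \cap t'$ with $t,t' \in \cT$, where $t = t'$ is allowed.
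Taking as children of a monomial its maximal proper subsets in $\cM^\star$ defines a simple linearization $\cL^\star$.

\begin{theorem}\label{thm:existence}
The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{E1} Some simple linearization $\cL$ with $\cT \subseteq \cM^p$ has an integral projection $\proj_{\cS \cup \cT}(P(\cL))$.
\item\label{E2} $\cT$ contains neither~\ref{A} nor~\ref{B}.
\item\label{E3} The graph of $\cL^\star$ is a forest.
\end{enumerate}
\end{theorem}

Given Theorem~\ref{thm:main}, the combinatorics needed here is classical, and we include it for completeness.
Condition~\ref{E2} is $\gamma$-acyclicity, and both~\ref{E3} and condition~\eqref{eq:chain} below correspond to characterizations of this notion in Fagin~\cite{Fagin}.
The exclusion of~\ref{B} is a standard argument on subtrees of a tree, cf.~\cite{Gavril}.

\begin{proof}
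The implication \ref{E3}$\Rightarrow$\ref{E1} follows from Theorem~\ref{thm:main}.

\smallskip
\ref{E1}$\Rightarrow$\ref{E2}.
By Theorem~\ref{thm:main}, $G[\suc(\cT)]$ is a forest.
Each target $t_j$ gives a subtree $R_j \coloneqq G[\suc(t_j)]$, which is directed away from $t_j$ in $D$.

Suppose that~\ref{A} occurs.
Pick $i \in t_1 \cap t_2 \cap t_3$, $i_1 \in (t_1 \cap t_3) \setminus t_2$ and $i_2 \in (t_2 \cap t_3) \setminus t_1$.
For $j = 1,2$, let $v_j$ be the lowest common ancestor of $\{i\}$ and $\{i_j\}$ in $R_3$.
It lies on the unique path between these singletons, hence in $R_j$, so $i_j \in v_j \subseteq t_j$.
Thus $v_1$ and $v_2$ are not nested, although both lie on the directed path from $t_3$ to $\{i\}$, a contradiction.

Suppose that~\ref{B} occurs.
Root the tree that contains $R_1,\dots,R_k$, and call the node of $R_j$ closest to the root its top.
Choose $R_j$ with a top $v$ of maximum depth.
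Any $R_h$ that meets $R_j$ contains $v$, since $v$ lies on the path from a common node to the top of $R_h$.
So $v$ is a subset of three cyclically consecutive targets, a contradiction.

\smallskip
\ref{E2}$\Rightarrow$\ref{E3}.
We first note that
\begin{equation}\label{eq:laminar}
  \text{if $p,q \in \cM^\star$ meet and lie in a common target $t$, then they are nested.}
\end{equation}
This is clear if $p$ or $q$ is a singleton.
Otherwise, $p = (t \cap t') \cap (t \cap t'')$ for some targets $t',t''$.
As~\ref{A} does not occur, $p$ equals $t \cap t'$ or $t \cap t''$.
Likewise, $q$ is the intersection of $t$ with a target, and the absence of~\ref{A} gives~\eqref{eq:laminar}.

Suppose that $\ell, v_1, \dots, v_k$ is a cycle in the graph of $\cL^\star$, where $\ell$ is a node of minimum cardinality on it.
Choose targets $t_j \supseteq v_j$.
The distinct nodes $v_1$ and $v_k$ both have $\ell$ as a child, so they meet and are not nested.
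By~\eqref{eq:laminar}, $v_1 \not\subseteq t_k$.
Applying~\eqref{eq:laminar} to $v_1$ and $t_1 \cap t_k$ gives $\ell \subseteq t_1 \cap t_k \subsetneq v_1$, and hence $t_1 \cap t_k = \ell$.
Moreover, $t_j \cap t_{j+1}$ contains $v_j$ or $v_{j+1}$, neither of which is a subset of $\ell$.
We have found a sequence of $k \geq 2$ targets with
\begin{equation}\label{eq:chain}
  t_1 \cap t_k \neq \varnothing \qquad\text{and}\qquad t_j \cap t_{j+1} \not\subseteq t_1 \cap t_k \quad\text{for all } j < k.
\end{equation}

Now let $t_1,\dots,t_k$ be a shortest sequence of this kind, and put $I \coloneqq t_1 \cap t_k$.
Clearly $k \geq 3$.
If a term $t_j$ with $1 < j < k$ met $I$, then $t_1 \cap t_j$ and $t_k \cap t_j$ would be nested.
After reversing the sequence if necessary, we would have $\varnothing \neq t_1 \cap t_j \subseteq I$, and $t_1,\dots,t_j$ would be a shorter sequence satisfying~\eqref{eq:chain}.
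So all inner terms are disjoint from $I$.
If two terms that are not cyclically consecutive met, they would therefore meet outside $I$, and we could delete the terms between them.
Hence the sequence forms~\ref{B}, a contradiction.
\end{proof}

\begin{remark}
Since $|\cM^\star| \leq n + |\cT|^2$, one can build $\cL^\star$ and test~\ref{E3} in polynomial time.
If the test succeeds, then~\eqref{eq:problem} is solved by a linear program of polynomial size over $P(\cL^\star)$.
\end{remark}

\end{document}
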